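\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,tabularx}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Dual}{\textsc{Dual}}
\newcommand{\DualEnum}{\textsc{DualEnum}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PNP}{$\mathsf{P}=\mathsf{NP}$}

\begin{document}

\title{A short hardness proof for dualization in lattices\\
given by implicational bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defrain and Nourine proved that, unless \PNP{}, no output-polynomial algorithm dualizes antichains in lattices given by implications with premises of size at most two.
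We give a short proof of this theorem, and of the co\NP-completeness of the decision problem, by a reduction from graph $3$-coloring that uses one kind of implication and no auxiliary element.
With a separate construction, we show that both statements hold for bases that in addition have independent-width one.

\vskip5pt\noindent{\bf Keywords:} lattice dualization, implicational base, enumeration complexity, graph coloring.
\end{abstract}

\section{Introduction}\label{sec:intro}

A monotone Boolean function on a finite lattice is determined by its maximal false points, and also by its minimal true points.
Dualization is the task of computing one of these antichains from the other.
In Boolean lattices it amounts to listing the minimal transversals of a hypergraph, which Fredman and Khachiyan~\cite{FK96} achieved in output quasi-polynomial time.
A recent preprint of Kobayashi, Kurita and Wasa~\cite{KKW26} excludes output-polynomial time in that case under the Exponential Time Hypothesis.
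When the lattice is described by an implicational base, the weaker assumption $\mathsf{P}\neq\mathsf{NP}$ suffices.
Babin and Kuznetsov~\cite{BK17} deduced this from a construction of Kavvadias, Sideri and Stavropoulos~\cite{KSS00}, in which one premise has unbounded size.
The main theorem of Defrain and Nourine is that bases of \emph{dimension two}, whose largest premise has two elements, are already hard.

\begin{theorem}[{\cite[Theorems~1.1 and~3.1]{DN20}}]\label{thm:main}
For lattices given by implicational bases of dimension two, deciding whether two antichains are dual is co\NP-complete, and the dual of an antichain cannot be generated in output-polynomial time unless \PNP{}.
\end{theorem}

In dimension one, by contrast, Elbassioni~\cite{Elb22} gave a quasi-polynomial algorithm.

The proof in~\cite{DN20} adapts the reduction of~\cite{KSS00} from positive \textsc{One-in-Three 3Sat}.
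It uses an auxiliary element for each clause, one more global element, and seven implications per clause, which play three different roles.
The truth assignment is then extracted from an inclusion-wise minimal witness of non-duality.
A second proof follows from the work of Zhu~\cite{Zhu26}, who passes the instances of~\cite{KSS00} through a gadget-based representation of arbitrary Horn formulas.
This shows that testing a list of maximal proper closed sets for completeness is hard, even for a restricted class of bases of dimension two.
On the way to a theorem on meet-irreducible closed sets, Babin~\cite[Lemma~5.1]{Bab26} obtains hard instances that are acyclic and of dimension three, using a chain of auxiliary elements for each clause of a formula.

We prove Theorem~\ref{thm:main} with a single rule and no auxiliary element.
The ground set consists of the vertex--color pairs of a connected graph, and the rule is:
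\begin{center}
\emph{a vertex that shares a color with a neighbor receives all three colors.}
\end{center}
If every vertex has a color, then one conflict spreads to the whole graph.
The same rule thus detects a conflict and propagates it, two tasks that have separate implications in~\cite{DN20,Bab26}.
No minimality argument is needed, and the only result we import is the \NP-completeness of $3$-coloring.

The general plan of letting one antichain impose the covering constraints, while the implications punish conflicts, comes from~\cite{KSS00,DN20}.
The encoding of colorings by vertex--color pairs is standard.
Propagation between disjoint triples also occurs, with larger premises and for another problem, in a note of Defrain, Jazeron and Makino~\cite{DJM26}.

A second result is stated in~\cite[Theorem~4.7]{DN20}: an output quasi-polynomial algorithm for bases of bounded independent-width and arbitrary dimension.
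We do not reprove it, because we find that it cannot hold in this generality unless all of \NP{} is solvable in quasi-polynomial time.

Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:two} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:width}, on which that proof does not depend, deals with independent-width.
Section~\ref{sec:concl} closes with a question.

\section{Preliminaries}\label{sec:prelim}

Sets and graphs are finite, graphs are simple, and $[n]$ stands for $\{1,\dots,n\}$.
An \emph{implicational base} $(X,\Sigma)$ consists of a ground set $X$ and a family $\Sigma$ of implications $A\to b$, with \emph{premise} $A\subseteq X$ and \emph{conclusion} $b\in X$.
Its \emph{dimension} is the maximum size of a premise.
A subset of $X$ is \emph{closed} if it contains the conclusion of every implication whose premise it contains.
Under inclusion, the closed sets form a lattice $\Lat(\Sigma)$ with greatest element $X$.
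An \emph{antichain} of $\Lat(\Sigma)$ is a family of pairwise incomparable closed sets.
For such a family $\B$, we write ${\downarrow}\B$ for the closed sets contained in a member of $\B$, and ${\uparrow}\B$ for those containing a member of $\B$.

\begin{definition}
Two antichains $\B^+$ and $\B^-$ of $\Lat(\Sigma)$ are \emph{dual} if every closed set lies in exactly one of ${\downarrow}\B^+$ and ${\uparrow}\B^-$.
\end{definition}

Each antichain $\B^+$ has a unique dual $\B^-$, made of the minimal closed sets outside ${\downarrow}\B^+$.
Theorem~\ref{thm:main} is about the following two problems.

\medskip\noindent
\begin{tabularx}{\textwidth}{lX}
\multicolumn{2}{l}{\Dual}\\
\textbf{Input:} & A base $(X,\Sigma)$, and antichains $\B^+$ and $\B^-$ of its closed sets.\\
\textbf{Question:} & Is $\B^-$ the dual of $\B^+$?\\[6pt]
\multicolumn{2}{l}{\DualEnum}\\
\textbf{Input:} & A base $(X,\Sigma)$, and an antichain $\B^+$ of its closed sets.\\
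\textbf{Output:} & The members of the dual of $\B^+$.
\end{tabularx}
\medskip

An algorithm is \emph{output-polynomial} if it halts within a number of steps polynomial in the total length of its input and output.

A \emph{$3$-coloring} of a graph $G=(V,E)$ is a map $c\colon V\to[3]$ with $c(u)\neq c(v)$ for all $uv\in E$.
Deciding whether a graph has a $3$-coloring is \NP-complete~\cite{GJS76}.
This remains true for connected graphs with at least one edge.
Indeed, linking the components by bridges does not affect $3$-colorability, since colors can be permuted in each component.

\section{Bases of dimension two}\label{sec:two}

Let $G=(V,E)$ be a connected graph with at least one edge.
Put $X=V\times[3]$, and $X_v=\{v\}\times[3]$ for $v\in V$.
The base $\Sigma$ consists of the implications
\[
\{(u,i),(v,i)\}\to(v,j)
\]
for all ordered pairs $(u,v)$ of adjacent vertices and all distinct $i,j\in[3]$.
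It has dimension two, and a set $F\subseteq X$ is closed exactly when
\begin{equation}\label{eq:rule}
uv\in E\ \text{ and }\ (u,i),(v,i)\in F\quad\Longrightarrow\quad X_v\subseteq F.\tag{$*$}
\end{equation}

\begin{lemma}\label{lem:color}
The graph $G$ is $3$-colorable if and only if some closed set $F\neq X$ meets every $X_v$.
\end{lemma}

\begin{proof}
If $c$ is a $3$-coloring, take $F=\{(v,c(v))\mid v\in V\}$, which is closed because it contains no premise.

Conversely, given $F$, choose for each vertex $v$ a color $c(v)$ with $(v,c(v))\in F$.
Call $v$ \emph{full} if $X_v\subseteq F$.
Every neighbor $v$ of a full vertex $u$ is full, by~\eqref{eq:rule} with $i=c(v)$.
As $G$ is connected and $F\neq X$, no vertex is full.
By~\eqref{eq:rule} again, no edge $uv$ has $c(u)=c(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A closed set lying in both or in neither of ${\downarrow}\B^+$ and ${\uparrow}\B^-$ certifies non-duality and can be checked in polynomial time, so \Dual{} is in co\NP.

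For hardness, construct in polynomial time the base above and the families
\[
\B^+=\{X\setminus X_v\mid v\in V\},\qquad \B^-=\{X\}.
\]
Each $X\setminus X_v$ is closed, since an implication with conclusion in $X_v$ has a premise that meets $X_v$.
These sets have equal size, so they form an antichain.
Now ${\uparrow}\B^-=\{X\}$, while the closed sets outside ${\downarrow}\B^+$ are those that meet every $X_v$, and $X$ is one of them.
By Lemma~\ref{lem:color}, the dual of $\B^+$ is $\{X\}$ if and only if $G$ is not $3$-colorable.
Hence \Dual{} is co\NP-complete in dimension two.

The statement on generation follows by the usual clocking argument.
Suppose that an algorithm solves \DualEnum{} in dimension two within $p(s)$ steps, where $p$ is a polynomial and $s$ is the total length of input and output.
Run it on $(X,\Sigma,\B^+)$ for $p(s_0)$ steps, where $s_0$ is the total length of this input and of the list $\{X\}$.
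It halts within this time with output $\{X\}$ if and only if $G$ is not $3$-colorable.
Thus \PNP{}.
\end{proof}

\section{Bases of independent-width one}\label{sec:width}

The \emph{closure} of a set is the smallest closed set containing it.
Following~\cite{DN20}, a subfamily of $\Sigma$ is \emph{independent} if none of its members has its conclusion in the closure, under $\Sigma$, of the union of the premises of the other members.
The \emph{independent-width} of $\Sigma$ is the largest size of an independent subfamily.

To make this parameter small, we send all conflicts through one chain of auxiliary elements.
Implications~\eqref{eq:up} and the sets $H_v$ below have the form of the chains and cuts of Babin~\cite{Bab26}, and Implications~\eqref{eq:down} play the role of the implications $y_j\to z$ of~\cite{DN20}.

\begin{theorem}\label{thm:width}
Both statements of Theorem~\ref{thm:main} hold for bases of dimension two and independent-width one.
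Moreover, if \DualEnum{} has an output quasi-polynomial algorithm on these bases, then every problem in \NP{} is solvable in quasi-polynomial time.
\end{theorem}

\begin{proof}
Let $G$, $X$ and $X_v$ be as in Section~\ref{sec:two}, with $V=[n]$.
Let $Y=\{y_0,\dots,y_n\}$ be a set of new elements and $X'=X\cup Y$.
Define $\Sigma'$, of dimension two, by
\begin{align}
\{(u,i),(v,i)\}&\to y_0 && (uv\in E,\ i\in[3]),\label{eq:conflict}\\
\{y_{v-1},(v,i)\}&\to y_v && (v\in[n],\ i\in[3]),\label{eq:up}\\
\{y_v\}&\to y_{v-1} && (v\in[n]).\label{eq:down}
\end{align}
Consider two implications, with conclusions $y_k$ and $y_\ell$ where $k\leq\ell$.
The closure of the premise of the second contains $y_\ell$, hence $y_k$ by~\eqref{eq:down}.
So no independent subfamily has two members.
A single implication is independent because $\emptyset$ is closed, and the independent-width is therefore one.

Put $H_v=X_v\cup\{y_v,\dots,y_n\}$ for $v\in[n]$, and
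\[
\B^+=\{X'\setminus H_v\mid v\in[n]\},\qquad \B^-=\{Y\}.
\]
Every implication with conclusion in $H_v$ has a premise that meets $H_v$, so $X'\setminus H_v$ is closed.
These sets are pairwise incomparable since $H_v\cap X=X_v$.
The set $Y$ is closed because it contains all conclusions.
It meets every $H_v$, so ${\downarrow}\B^+$ and ${\uparrow}\B^-$ are disjoint.
Duality thus fails exactly when some closed set $F\not\supseteq Y$ meets every $H_v$.

A $3$-coloring $c$ provides such a set, namely $\{(v,c(v))\mid v\in V\}$.
Conversely, let $F$ be such a set, and note that $y_n\notin F$ by~\eqref{eq:down}.
Suppose that $F$ meets $Y$, and let $k<n$ be the largest index with $y_k\in F$.
Then $F$ meets $H_{k+1}$ in an element of $X_{k+1}$, and~\eqref{eq:up} gives $y_{k+1}\in F$, a contradiction.
So $F$ avoids $Y$.
It therefore meets every $X_v$ and contains no premise of~\eqref{eq:conflict}, and choosing one element in each $F\cap X_v$ yields a $3$-coloring.

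Hence the dual of $\B^+$ is $\{Y\}$ if and only if $G$ is not $3$-colorable, which proves co\NP-completeness.
The clocking argument of Section~\ref{sec:two}, with a polynomial or a quasi-polynomial bound $p$, gives the other two assertions.
\end{proof}

\begin{remark}
The running time stated in~\cite[Theorem~4.7]{DN20} rests on Corollary~4.6 of that paper.
It asserts that, for independent-width $k$, the complements of the members of $\B^+$ have at most $|\Sigma|^k\cdot|\B^-|$ minimal transversals.
This bound fails unconditionally.
For $G=K_n$ with $n\geq4$, the instance above has $k=1$, a dual with one member, and $|\Sigma'|=3\binom n2+4n$.
Yet each of the $3^n$ sets $T\subseteq X$ with one element in every $X_v$ is a minimal transversal of $\{H_1,\dots,H_n\}$.

The gap is in the proof of~\cite[Theorem~4.5]{DN20}.
It claims that, if $T$ is a minimal set whose closure contains $I$, then every element of $T\setminus I$ lies in a premise contained in $T$.
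This is false for $I=Y$ and any set $T$ as above that uses some color exactly once.
The example does not concern bases of dimension one, which are covered by~\cite{Elb22}.
\end{remark}

\begin{remark}\label{rem:acyclic}
A base is \emph{acyclic} if its ground set can be ordered so that each conclusion comes after all elements of its premise.
Deleting Implications~\eqref{eq:down} makes $\Sigma'$ acyclic, at the cost of the bound on the independent-width.
Take $\B^-=\{\{y_n\}\}$ in that case.
The set $\{y_n\}$ is closed and meets every $H_v$, a witness $F$ omits $y_n$ by definition, and the rest of the reduction is unchanged.
So Theorem~\ref{thm:main} also holds for acyclic bases of dimension two.
This is a one-chain version of the construction in~\cite{Bab26}.
\end{remark}

\section{Conclusion and future work}\label{sec:concl}

The hardness of dualization in dimension two comes down to the fact that, under rule~\eqref{eq:rule}, a coloring conflict spreads through a connected graph.
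With one auxiliary chain, the base can further be made acyclic, or of independent-width one.
Our constructions do not achieve both properties at once, and we do not know whether \DualEnum{} admits an output quasi-polynomial algorithm on acyclic bases of bounded independent-width.

\end{document}
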